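\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\kv}{\mathbf{k}}

\begin{document}
\sloppy

\title{Robust Private Information Retrieval from Uncoded Storage Constrained Databases: Capacity and the Necessity of the Coded Caching Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
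In Storage Constrained Private Information Retrieval (SC-PIR), a user privately retrieves one of $K\geq2$ messages from $N$ databases, each of which holds an uncoded fraction $t/N$ of the library. The capacity was first attained with the coded caching placement, which has $\binom{N}{t}$ sub-messages, and it was later found that $N$ sub-messages suffice. In this paper, we consider single-round, zero-error SC-PIR in which any $U\leq t-1$ databases may fail to respond. For non-colluding databases and integer $t$, we prove that the capacity is $\left(\EE\left[1+\frac1s+\cdots+\frac{1}{s^{K-1}}\right]\right)^{-1}$, where $s$ counts the responding databases in a uniformly random set of $t$ databases. Its reciprocal is linear between integers. We then prove that, as soon as $U\geq1$, the coded caching placement is the only placement that achieves this capacity, even for non-linear schemes and unbounded message size. Thus, a single unresponsive database raises the required number of sub-messages from at most $N$ to $\binom{N}{t}$. We also find the capacity with $B$ additional Byzantine databases for $t\geq U+2B+1$, and the limit of the capacity as $K\to\infty$ with $T$ colluding databases for $t\geq U+T+1$.
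\end{abstract}

\section{Introduction}
Private information retrieval (PIR), due to Chor \textit{et al.} \cite{chor}, asks how a user can obtain one of $K$ messages from $N$ databases while hiding its choice from each of them. The rate of a scheme is the number of desired symbols per downloaded symbol, and the capacity is the supremum of the rates. For Full Storage PIR (FS-PIR), in which every database holds the whole library, Sun and Jafar \cite{sj} proved that the capacity is $1/c(N)$, where
\begin{equation}
c(s)\triangleq 1+\frac1s+\cdots+\frac1{s^{K-1}}.
\end{equation}

In Storage Constrained PIR (SC-PIR), a database holds only an uncoded fraction $\mu=t/N$ of the library. For integer $t$, the rate $1/c(t)$ was achieved in \cite{meets} and proved optimal by Attia \textit{et al.} \cite{attia}. Their scheme uses the coded caching placement of \cite{man}, which has one sub-message for every set of $t$ databases. Woolsey, Chen and Ji \cite{wcj} showed that this placement can be avoided. They run an FS-PIR scheme separately on each sub-message, so that only the number of copies of a sub-message matters, and they attain the capacity with at most $N$ sub-messages. Zhu \textit{et al.} \cite{zhu} reduced the sub-packetization further. All of these works assume that every database answers. Unresponsive and Byzantine databases have been treated under full storage \cite{sjrobust,bu,staircase} and under MDS coded storage \cite{taj,sunzhang}. For uncoded SC-PIR, collusion and recovery from a subset of the databases were proposed as research directions in \cite{meets}. To our knowledge, the capacity was not known even for one unresponsive database.

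In this paper, we determine this capacity and ask whether the coded caching placement can still be avoided. It cannot. The difficulty is that the $U$ silent databases may all be holders of the same sub-message. If sub-messages are retrieved separately, each must be protected against this event, although most of them lose far fewer copies. We show that coding across sub-messages removes this penalty entirely, and that only one placement permits it.

\paragraph*{Our Contributions}
All results concern uncoded storage, one round of queries and zero-error decoding. The converses allow non-linear schemes and a different placement for each message.
\begin{enumerate}
\item We give a general method that turns any nested linear FS-PIR scheme into a robust SC-PIR scheme (Theorem~\ref{th:lift}). Its cost is governed by the distribution of the number of surviving copies of a sub-message, instead of the worst case.
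\item For non-colluding databases, we find the capacity for all $K\geq2$, $U\geq0$ and $U+1\leq t\leq N$ (Theorem~\ref{th:cap}). The case $U=0$ is the result of \cite{attia}, and the case $t=N$ is the non-colluding result of \cite{sjrobust}.
\item In the same setting with $U\geq1$, we prove that the coded caching placement is the unique capacity-achieving placement (Theorem~\ref{th:unique}).
\item We extend both results to Byzantine databases (Corollary~\ref{cor:byz}). With $T$ colluding databases and $t\geq U+T+1$, we find the capacity in the limit $K\to\infty$ (Theorem~\ref{th:coll}).
\end{enumerate}

We build on three earlier ideas. Nested answers were used by Bitar and El Rouayheb \cite{staircase} to achieve the asymptotic FS-PIR capacity for several numbers of responding databases at once. The spaces of exterior products with which we combine sub-messages are instances of the Johnson graph codes of Duursma and Li \cite{jgc}, which were introduced for regenerating codes. Finally, our converse for finite $K$ adapts the method of \cite{attia}, in which database contents are revealed one at a time and the result is averaged over all orders.

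\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and $A_{\Tc}=(A_n:n\in\Tc)$. A binomial coefficient $\binom{a}{b}$ is zero unless $0\leq b\leq a$. Entropies are measured in symbols of the finite field $\FF$.

\section{Problem Formulation}
The library consists of $K\geq2$ messages $W_1,\ldots,W_K$, independent and uniform on $\FF^L$. For $\Sc\subseteq[N]$, the sub-message $W_{k,\Sc}$ consists of the symbols of $W_k$ that are stored at exactly the databases in $\Sc$. Its length is $\alpha_{k,\Sc}L$, and we call $(\alpha_{k,\Sc})$ the placement. Database $n$ stores $Z_n=(W_{k,\Sc}:k\in[K],\ n\in\Sc)$, subject to
\begin{equation}\label{eq:storage}
\sum_{k\in[K]}\sum_{\Sc\ni n}\alpha_{k,\Sc}\leq\mu K,\qquad t\triangleq\mu N .
\end{equation}

To retrieve $W_\theta$, the user draws queries $Q=(Q_1,\ldots,Q_N)$ independently of the library. The answer $A_n$ is a function of $(Q_n,Z_n)$, and it is a string over $\FF$ whose length is determined by $Q_n$. We impose two requirements.
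\begin{itemize}
\item \emph{Privacy:} for each $n$, the distribution of $Q_n$ does not depend on $\theta$.
\item \emph{Robustness:} for each set $\Uc$ of $U$ databases, with $\Rc=[N]\setminus\Uc$,
\begin{equation}\label{eq:robust}
H(W_\theta\mid A_{\Rc},Q)=0 .
\end{equation}
\end{itemize}
By (\ref{eq:robust}), $\alpha_{k,\Sc}=0$ whenever $|\Sc|\leq U$. We omit such sets from all sums and assume $U+1\leq t\leq N$.

Let $D_n$ be the expected length of $A_n$. As in \cite{sjrobust}, only the answers that arrive are counted. The worst-case and average downloads are
\begin{equation}
D=\max_{|\Rc|=N-U}\sum_{n\in\Rc}D_n\ \geq\ \bar D=\frac{N-U}{N}\sum_{n\in[N]}D_n .
\end{equation}
The rate is $L/D$, and the capacity $C^*$ is its supremum over all $L$, $\FF$, placements and schemes. Our schemes work over every sufficiently large finite field, so the symbols may be taken to be blocks of bits.

For a uniformly random set $\Sc$ of $\tau$ databases, $|\Sc\cap\Rc|$ has a hypergeometric distribution. The same distribution arises if $\Sc$ is fixed and $\Rc$ is uniformly random. We denote the corresponding mean of a function $g$ by
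\begin{equation}\label{eq:bar}
\bar g_U(\tau)\triangleq\sum_{s=\tau-U}^{\tau}\frac{\binom{N-U}{s}\binom{U}{\tau-s}}{\binom{N}{\tau}}\,g(s),
\end{equation}
and we extend $\bar g_U$ linearly between consecutive integers.

\section{The Proposed Robust SC-PIR Scheme}
\label{sec:scheme}
The aim of this section is to achieve $D/L=\bar c_U(t)$. The user could achieve this cost by separate retrievals on the coded caching placement if it knew $\Uc$ beforehand. The following example shows how to achieve it without that knowledge.

\subsection{An Example with One Unresponsive Database}
Let $N=3$, $K=2$, $t=2$, $U=1$ and $L=12$ bits.

\subsubsection{Storage Placement Scheme}
Split $W_k$ into three $4$-bit sub-messages $W_{k,12}$, $W_{k,13}$ and $W_{k,23}$. Databases $i$ and $j$ store the $8$-bit vector $x_{ij}=(W_{1,ij},W_{2,ij})$.

\subsubsection{PIR Scheme}
The user draws two independent, uniformly random bases $a_1,\ldots,a_4$ and $b_1,\ldots,b_4$ of the linear forms on $\FF_2^4$. The forms $a_i$ act on the first half of an $8$-bit vector, and the forms $b_i$ act on the second half. If $\theta=1$, DB$n$ is sent the linear map $\varphi_n$ of Table~\ref{tab:ex}. If $\theta=2$, the letters $a$ and $b$ are exchanged, with the form in $a$ still listed first. These maps are a robust FS-PIR scheme in the style of \cite{sjrobust}: any two of $\varphi_1(x),\varphi_2(x),\varphi_3(x)$ determine the desired half of $x$.

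\begin{table}[h]
\centering
\caption{Robust SC-PIR, $N=3$, $K=2$, $\mu=\frac23$, $U=1$, $\theta=1$}
\label{tab:ex}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
 & DB$1$ & DB$2$ & DB$3$\\
\hline
Query $\varphi_n$ & $(a_1,\ b_1,\ a_2+b_2)$ & $(a_3,\ b_2,\ a_4+b_1)$ & $(a_1+a_3,\ b_1+b_2,\ a_2+a_4+b_1)$\\
\hline
Answer & $\varphi_1(x_{12}),\ \ x_{12}+x_{13}$ & $\varphi_2(x_{23}),\ \ x_{12}+x_{23}$ & $\varphi_3(x_{13}),\ \ x_{13}+x_{23}$\\
\hline
\end{tabular}
\end{table}

By linearity, the answer of DB$n$ gives the value of $\varphi_n$ on \emph{both} vectors that it stores. Suppose that DB$3$ is silent. From $\varphi_1(x_{12})$ and $\varphi_2(x_{12})$, the user obtains $W_{\theta,12}$. The two sums then give $W_{\theta,13}$ and $W_{\theta,23}$. The other two cases are decoded in the same way.

\subsubsection{Achievable Rate}
Each answer has $11$ bits, so $D/L=\frac{22}{12}=\frac13c(2)+\frac23c(1)=\bar c_1(2)$. If the sub-messages were retrieved separately, each database would have to send all of its $16$ bits.

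\subsubsection{Privacy Constraint}
For either value of $\theta$, a database sees a uniformly random pair of linearly independent forms for each message, and the two pairs are independent.

\subsection{The General Connection Between FS-PIR and Robust SC-PIR}

\begin{definition}
A \emph{nested FS-PIR scheme} with levels $s_0,\ldots,t$ and dimensions $d_{s_0},\ldots,d_t$ has $N$ databases and $K$ messages in $\FF^\ell$. Its queries are private, and $Q_n$ determines spaces
\[
G_{n,s_0}\supseteq G_{n,s_0+1}\supseteq\cdots\supseteq G_{n,t},\qquad \dim G_{n,s}\leq d_s,
\]
of linear forms on $\FF^{K\ell}$. For every level $s$ and every set $\Tc$ of $s$ databases, $\sum_{n\in\Tc}G_{n,s}$ contains all coordinates of the desired message.
\end{definition}

In the example, $G_{n,2}$ is spanned by the entries of $\varphi_n$, and $G_{n,1}$ consists of all forms.

\begin{theorem}\label{th:lift}
Let $t$ be an integer with $U+1\leq t\leq N$, and let $|\FF|\geq N$. Given a nested FS-PIR scheme with levels $t-U,\ldots,t$, there is a robust SC-PIR scheme with the same queries, $L=\binom Nt\ell$, and
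\begin{equation}\label{eq:lift}
\frac{(N-U)D_n}{L}\leq\sum_{s=t-U}^{t}\frac{\binom{N-U}{s}\binom{U}{t-s}}{\binom Nt}\cdot\frac{s\,d_s}{\ell}\qquad\text{for all }n\in[N].
\end{equation}
\end{theorem}

\begin{IEEEproof}
For every $t$-set $\Sc$, let $W_{k,\Sc}$ have $\ell$ symbols and put $x_{\Sc}=(W_{1,\Sc},\ldots,W_{K,\Sc})$. This placement satisfies (\ref{eq:storage}). Let $e_1,\ldots,e_N$ be the standard basis of $\FF^N$. The products $e_{\Sc}=\bigwedge_{n\in\Sc}e_n$, taken in increasing order, form a basis of the exterior power $\Lambda^t\FF^N$. For $\omega=\sum_{\Sc}\omega_{\Sc}e_{\Sc}$, define
\[
x(\omega)=\sum_{\Sc}\omega_{\Sc}x_{\Sc}\in\FF^{K\ell}.
\]
If $\gamma$ is a form on $\FF^{K\ell}$, we identify $\gamma\otimes\omega$ with the form $\gamma(x(\omega))$ on the library.

Take distinct $z_1,\ldots,z_N\in\FF$, and let $h_j=(z_1^{j-1},\ldots,z_N^{j-1})$ for $j\in[U]$. Write $h_{\Ic}=\bigwedge_{j\in\Ic}h_j$ and define
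\begin{equation}
\Omega_{n,s}=\sum_{\Ic\subseteq[U],\,|\Ic|=t-s}e_n\wedge h_{\Ic}\wedge\Lambda^{s-1}\FF^N,
\qquad
\Ac_n=\sum_{s=t-U}^{t}G_{n,s}\otimes\Omega_{n,s}.
\end{equation}
Database $n$ returns the values of a basis of $\Ac_n$, chosen from $Q_n$ by a fixed rule. It can compute them because every $\omega\in\Omega_{n,s}$ has $\omega_{\Sc}=0$ when $n\notin\Sc$. The queries are unchanged, so privacy holds.

Now let $\Rc$ be the responding set. On the coordinates in $\Uc$, the vectors $h_j$ form an invertible Vandermonde matrix. Hence $\{e_n:n\in\Rc\}\cup\{h_1,\ldots,h_U\}$ is a basis of $\FF^N$, and the products
\[
\omega_{\Tc,\Ic}=e_{\Tc}\wedge h_{\Ic},\qquad \Tc\subseteq\Rc,\quad\Ic\subseteq[U],\quad|\Tc|+|\Ic|=t,
\]
form a basis of $\Lambda^t\FF^N$. Expanding in this basis shows that, for $n\in\Rc$, the space $\Omega_{n,s}$ is spanned by the $\omega_{\Tc,\Ic}$ with $n\in\Tc$ and $|\Tc|\leq s$. Since the spaces $G_{n,s}$ decrease with $s$,
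\begin{equation}\label{eq:split}
\Ac_n=\bigoplus_{(\Tc,\Ic):\,n\in\Tc}G_{n,|\Tc|}\otimes\omega_{\Tc,\Ic}.
\end{equation}

By (\ref{eq:split}), the user holds the level-$|\Tc|$ answer of every database in $\Tc$ for the vector $x(\omega_{\Tc,\Ic})$. It therefore recovers the $\theta$-th block of that vector. As the $\omega_{\Tc,\Ic}$ form a basis, these blocks determine all the $W_{\theta,\Sc}$. Finally, (\ref{eq:split}) gives $\dim\Ac_n\leq\sum_s\binom{N-U-1}{s-1}\binom{U}{t-s}d_s$, which is (\ref{eq:lift}).
\end{IEEEproof}

\subsection{General Achievable Robust SC-PIR Scheme}
We now need a nested scheme with $s\,d_s/\ell=c(s)$ at every level. The scheme of \cite{staircase} has cost $s/(s-1)$, which matches $c(s)$ only as $K\to\infty$, so we give a construction for finite $K$. At level $1$, we let $G_{n,1}$ consist of all forms, so that $d_1/\ell=K=c(1)$. It remains to construct the levels $2,\ldots,t$ for an integer $t\geq2$.

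\subsubsection{Auxiliary Spaces}
Let $Y=\FF^{t!}$.

\begin{lemma}\label{lem:aux}
There are spaces $V_2\supseteq\cdots\supseteq V_t$ with $\dim V_s=\frac{(t-1)!}{s-1}$, bases $\Bc_s$ of $V_s$, and subspaces $Y_b\subseteq Y$ of dimension $t!/s$ for $b\in\Bc_s$, such that the spaces $J_s=\bigoplus_{b\in\Bc_s}b\otimes Y_b$ satisfy $J_2\cap(V_s\otimes Y)=J_s$.
\end{lemma}

\begin{IEEEproof}
We work downward from $s=t$, keeping $\Bc_s$ partitioned into classes of size $(s-2)!$ on which $Y_b$ is constant. For $s=t$, take a single class.

Suppose that level $s+1$ has been built. Consider one of its classes, with common subspace $Y'$. Choose subspaces $Y^{(1)},\ldots,Y^{(s)}\supseteq Y'$ of dimension $t!/s$ that are linearly independent modulo $Y'$. This is possible because together they require dimension $2\,t!/(s+1)\leq t!$. Divide the class into $(s-2)!$ groups of size $s-1$. For each group $\{b'_1,\ldots,b'_{s-1}\}$, adjoin a new independent vector $b_s$, put $b_i=b'_i-b_s$ for $i<s$, and set $Y_{b_i}=Y^{(i)}$ for $i\leq s$. The vectors $b_i$ from all groups and classes form $\Bc_s$. Those with the same $i$ and the same old class form a new class. The dimension has been multiplied by $s/(s-1)$, as required.

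Within one group,
\[
\sum_{i<s}b'_i\otimes y_i=\sum_{i<s}b_i\otimes y_i+b_s\otimes\sum_{i<s}y_i .
\]
This vector lies in $J_s$ if and only if $y_i\in Y^{(i)}$ for all $i<s$ and $\sum_{i<s}y_i\in Y^{(s)}$. By independence modulo $Y'$, this means that every $y_i$ is in $Y'$. Hence $J_s\cap(V_{s+1}\otimes Y)=J_{s+1}$, and the lemma follows by iteration.
\end{IEEEproof}

\subsubsection{PIR Scheme}
Let $\ell=(t-1)!\,(t!)^K$ and $E_s=V_s\otimes Y^{\otimes K}$, so that $\dim E_s=\ell/(s-1)$. For $k\in[K]$, put
\[
J_s^{k}=\bigoplus_{b\in\Bc_s}b\otimes Y^{\otimes(k-1)}\otimes Y_b\otimes Y^{\otimes(K-k)}.
\]
Lemma~\ref{lem:aux} gives $J_2^{k}\cap E_s=J_s^{k}$. Let $F_k$ be the $\ell$-dimensional space of forms in the $k$-th message, and let $\Lc_k$ be the set of linear maps $E_2\to F_k$ whose kernel is exactly $J_2^{k}$. This set is non-empty, and $\mathrm{GL}(F_k)$ acts transitively on it.

A query is a tuple $(\lambda_1,\ldots,\lambda_K)\in\Lc_1\times\cdots\times\Lc_K$. Its level-$s$ space is the image of $E_s$ under $\lambda_1+\cdots+\lambda_K$, so the levels are nested. The kernel of this map on $E_s$ is $\bigcap_kJ_s^k=\bigoplus_{b\in\Bc_s}b\otimes Y_b^{\otimes K}$. Therefore the image has dimension
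\begin{equation}\label{eq:ds}
d_s=\frac{\ell\,(1-s^{-K})}{s-1}=\frac{\ell\,c(s)}{s}.
\end{equation}

To coordinate the queries, we use the fact that finitely many non-zero polynomials have a common non-root once $|\FF|$ exceeds the sum of their degrees. All degrees below are bounded in terms of $N$ and $K$.

First, fix $\psi_1,\ldots,\psi_N\in\mathrm{GL}(Y)$ such that
\begin{equation}\label{eq:spread}
Y=\bigoplus_{n\in\Tc}\psi_nY_b\qquad\text{for all }2\leq s\leq t,\ b\in\Bc_s,\ |\Tc|=s .
\end{equation}
Each condition, including invertibility, says that a determinant is non-zero, and each can be met on its own. Hence all can be met together. Given $\theta$, let $\psi_n$ act on $E_2$ through the $\theta$-th copy of $Y$. It preserves every $E_s$, and it preserves $J_2^k$ for $k\neq\theta$. For $|\Tc|=s$, the space
\[
\Nc_{\Tc}=\Big\{(v_n)_{n\in\Tc}\in E_s^{\,s}:\ \sum_{n\in\Tc}\psi_nv_n=0\Big\}
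\]
has dimension $(s-1)\dim E_s=\ell$. By (\ref{eq:spread}), the spaces $\psi_nJ_s^\theta$, $n\in\Tc$, are linearly independent. Thus $\Nc_{\Tc}$ maps injectively into $(E_2/J_2^\theta)^s$.

Second, fix $\nu_1,\ldots,\nu_N\in\Lc_\theta$ such that, whenever $2\leq|\Tc|\leq t$, the map
\begin{equation}\label{eq:iso}
\Nc_{\Tc}\to F_\theta,\qquad(v_n)\mapsto\sum_{n\in\Tc}\nu_n(v_n)
\end{equation}
is bijective. To see that this is possible, regard the $\nu_n$ as arbitrary linear maps on $E_2/J_2^\theta$. For a single $\Tc$, any isomorphism $\Nc_{\Tc}\to F_\theta$ extends to $(E_2/J_2^\theta)^s$, so the determinant of (\ref{eq:iso}) is a non-zero polynomial. Membership of $\nu_n$ in $\Lc_\theta$ is ensured by one more non-zero minor.

The user draws $P\in\mathrm{GL}(F_\theta)$ and $\lambda_k\in\Lc_k$ for $k\neq\theta$, uniformly and independently. Database $n$ receives
\begin{equation}
\lambda_{n,\theta}=P\nu_n,\qquad\lambda_{n,k}=\lambda_k\psi_n\quad(k\neq\theta).
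\end{equation}
For $(v_n)\in\Nc_{\Tc}$, the undesired messages cancel:
\[
\sum_{n\in\Tc}\sum_{k\in[K]}\lambda_{n,k}(v_n)=P\sum_{n\in\Tc}\nu_n(v_n).
\]
By (\ref{eq:iso}), it follows that $F_\theta\subseteq\sum_{n\in\Tc}G_{n,s}$.

\subsubsection{Privacy Constraint}
The map $P\nu_n$ is uniform on $\Lc_\theta$, and composition with $\psi_n$ permutes $\Lc_k$ for $k\neq\theta$. Thus each query is uniform on $\Lc_1\times\cdots\times\Lc_K$ for every $\theta$.

\subsubsection{Achievable Rate}
Theorem~\ref{th:lift} and (\ref{eq:ds}) give
\begin{equation}\label{eq:ach}
(N-U)D_n\leq L\,\bar c_U(t)\qquad\text{for all }n\in[N]
\end{equation}
when $t$ is an integer. For other rational $t$, apply independent copies of the schemes for $\lfloor t\rfloor$ and $\lceil t\rceil$ to fractions $\lceil t\rceil-t$ and $t-\lfloor t\rfloor$ of every message. This again gives (\ref{eq:ach}). An irrational $t$ is approached from below.

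\section{The Capacity of Robust SC-PIR}
\label{sec:converse}

\begin{theorem}\label{th:cap}
For $K\geq2$, $U\geq0$ and $U+1\leq t\leq N$, the capacity is $C^*=1/\bar c_U(t)$. In particular, for integer $t$,
\begin{equation}
C^*=\left(\sum_{s=t-U}^{t}\frac{\binom{N-U}{s}\binom{U}{t-s}}{\binom Nt}\Big(1+\frac1s+\cdots+\frac1{s^{K-1}}\Big)\right)^{-1}.
\end{equation}
\end{theorem}

The proof uses two lemmas. We keep track of all slack terms, since Section~\ref{sec:necessary} depends on the case of equality.

\begin{lemma}\label{lem:convex}
If $g$ is strictly decreasing and strictly convex on the integers $s\geq s_0\geq1$, then so is $\bar g_U$ on the integers $U+s_0\leq\tau\leq N$.
\end{lemma}

\begin{IEEEproof}
Let $\xi_1,\ldots,\xi_N$ be a uniformly random arrangement of $N-U$ ones and $U$ zeros, and let $\sigma=\xi_1+\cdots+\xi_\tau$. Then $\bar g_U(\tau)=\EE g(\sigma)$. By exchangeability, the first and second forward differences of $\bar g_U$ at $\tau$ are
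\[
\EE\big[\xi_{\tau+1}\big(g(\sigma+1)-g(\sigma)\big)\big]<0
\quad\text{and}\quad
\EE\big[\xi_{\tau+1}\xi_{\tau+2}\big(g(\sigma+2)-2g(\sigma+1)+g(\sigma)\big)\big]>0 .
\]
The second inequality is strict because $\tau+2\leq N$ implies $N-U\geq2$.
\end{IEEEproof}

For $\Kc\subseteq[K]$ and $\Mc\subseteq[N]$, let $X(\Kc,\Mc)$ consist of all sub-messages \emph{except} the $W_{k,\Sc}$ with $k\in\Kc$ and $\Sc\subseteq\Mc$. It contains $Z_n$ for every $n\notin\Mc$. Define
\begin{equation}
f_n(\Kc,\Mc)=\frac1LH\big(A_n\mid Q,X(\Kc,\Mc)\big).
\end{equation}
This quantity depends on the queries only through the distribution of $Q_n$. By privacy, it is the same for all $\theta$.

\begin{lemma}\label{lem:key}
Fix $\Uc$, and let $n_1,\ldots,n_m$ be any ordering of a non-empty set $\Gamma\subseteq\Rc$. Put $\Gamma_i=\{n_1,\ldots,n_i\}$. For $k\in\Kc$,
\begin{equation}\label{eq:key}
\sum_{n\in\Gamma}f_n(\Kc,\Uc\cup\Gamma)\ \geq\sum_{\Sc\subseteq\Uc\cup\Gamma}\alpha_{k,\Sc}+\sum_{i=1}^mf_{n_i}(\Kc\setminus\{k\},\Uc\cup\Gamma_i).
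\end{equation}
\end{lemma}

\begin{IEEEproof}
Take $\theta=k$. Given $Q$ and $X(\Kc,\Uc\cup\Gamma)$, the answers of $\Rc\setminus\Gamma$ are known, so $A_\Gamma$ determines $W_k$. Hence $L$ times the left side of (\ref{eq:key}) is at least
\[
H\big(A_\Gamma\mid Q,X(\Kc,\Uc\cup\Gamma)\big)=L\sum_{\Sc\subseteq\Uc\cup\Gamma}\alpha_{k,\Sc}+H\big(A_\Gamma\mid Q,X(\Kc\setminus\{k\},\Uc\cup\Gamma)\big).
\]
Expand the last entropy by the chain rule in the order $n_m,\ldots,n_1$. In the term for $n_i$, condition further on $X(\Kc\setminus\{k\},\Uc\cup\Gamma_i)$. Together with $Q$, this determines $A_{n_{i+1}},\ldots,A_{n_m}$, so the term is at least $Lf_{n_i}(\Kc\setminus\{k\},\Uc\cup\Gamma_i)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cap}]
Achievability is (\ref{eq:ach}). For the converse, fix $\Uc$. For a list $\kv=(k_1,\ldots,k_j)$ of distinct message indices and a non-empty $\Gamma\subseteq\Rc$, define
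\begin{equation}\label{eq:delta}
\delta(\kv,\Gamma)=\sum_{n\in\Gamma}f_n(\{k_1,\ldots,k_j\},\Uc\cup\Gamma)-\sum_{a=1}^{j}\ \sum_{\Sc\subseteq\Uc\cup\Gamma}\frac{\alpha_{k_a,\Sc}}{|\Sc\setminus\Uc|^{a-1}} .
\end{equation}
It is zero for the empty list. Let $\kv'=(k_2,\ldots,k_j)$. Apply (\ref{eq:key}) with $\Kc=\{k_1,\ldots,k_j\}$, $k=k_1$ and a uniformly random ordering of $\Gamma$, and let $\zeta\geq0$ be its left side minus its right side. Given $\Gamma_i$, the database $n_i$ is uniform on $\Gamma_i$. Moreover, for $\Sc\subseteq\Uc\cup\Gamma$ with $s=|\Sc\setminus\Uc|\geq1$,
\[
\sum_{i=1}^m\frac1i\Pr(\Sc\subseteq\Uc\cup\Gamma_i)=\sum_{i=1}^m\frac{\binom is}{i\binom ms}=\sum_{i=1}^m\frac{\binom{i-1}{s-1}}{s\binom ms}=\frac1s .
\]
Taking expectations in (\ref{eq:key}) therefore gives
\begin{equation}\label{eq:rec}
\delta(\kv,\Gamma)=\EE\zeta+\sum_{i=1}^m\frac1i\,\EE\,\delta(\kv',\Gamma_i).
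\end{equation}
By induction on $j$, every $\delta(\kv,\Gamma)$ is non-negative.

Now take $\Gamma=\Rc$, and average (\ref{eq:delta}) over all $\Uc$ and all orderings $\kv$ of $[K]$. Since $f_n([K],[N])\leq D_n/L$,
\begin{equation}\label{eq:chain}
\frac{\bar D}{L}\ \geq\ \EE\,\delta(\kv,\Rc)+\frac1K\sum_{k,\Sc}\alpha_{k,\Sc}\,\bar c_U(|\Sc|)\ \geq\ \bar c_U(t).
\end{equation}
For the last step, the weights $\alpha_{k,\Sc}/K$ sum to one and give $|\Sc|$ a mean of at most $t$ by (\ref{eq:storage}). Lemma~\ref{lem:convex} and Jensen's inequality then apply.
\end{IEEEproof}

For comparison, suppose that every sub-message has $t$ copies and is retrieved separately, as in \cite{wcj}. Each retrieval must tolerate the loss of $U$ of its $t$ databases. Applying (\ref{eq:chain}) to each retrieval gives
\[
\frac DL\geq\frac{N-U}{N}\cdot\frac{t}{t-U}\,c(t-U).
\]
For $N=100$, $t=10$, $U=5$ and $K\to\infty$, this bound is $2.375$, whereas $1/C^*\approx1.118$.

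\section{Necessary Conditions to Achieve Capacity for Robust SC-PIR}
\label{sec:necessary}
When $U=0$, the sufficient conditions of \cite{wcj} are met by many placements. We now show that this freedom disappears when $U\geq1$.

\begin{theorem}\label{th:unique}
Let $K\geq2$, $U\geq1$ and $U+1\leq t\leq N$. Every scheme of rate $C^*$ has
\begin{equation}\label{eq:man}
\alpha_{k,\Sc}=\frac{\max\{0,\ 1-\big||\Sc|-t\big|\}}{\binom{N}{|\Sc|}}\qquad\text{for all }k\text{ and }\Sc .
\end{equation}
For integer $t$, this says that every message is divided equally among all $\binom Nt$ sets of $t$ databases. Moreover, along any sequence of schemes whose rates tend to $C^*$, with arbitrary $L$ and $\FF$, the placements converge to (\ref{eq:man}).
\end{theorem}

\begin{IEEEproof}
It suffices to consider a sequence with $\bar D/L\to\bar c_U(t)$. The finitely many numbers $\alpha_{k,\Sc}$ and $f_n(\Kc,\Mc)$ lie in $[0,K]$, so it is enough to prove (\ref{eq:man}) at each of their joint limit points. A limit point satisfies the linear relations (\ref{eq:storage}), (\ref{eq:key}) and (\ref{eq:rec}), and it gives equality in (\ref{eq:chain}). Hence $\delta(\kv,\Rc)=0$ for all $\Uc$ and all orderings $\kv$ of $[K]$. By the strictness in Lemma~\ref{lem:convex}, only the sizes $|\Sc|\in\{\lfloor t\rfloor,\lceil t\rceil\}$ carry weight, and their mean is $t$.

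\emph{Step 1: equality determines $f_n(\{k\},\cdot)$.}
By (\ref{eq:rec}), if $\delta(\kv,\Gamma)=0$, then $\zeta=0$ for every ordering of $\Gamma$, and $\delta(\kv',\Gamma')=0$ for every non-empty $\Gamma'\subseteq\Gamma$. Fix $\Uc$ and $k$, and start from an ordering of $[K]$ that ends in $(k',k)$. We obtain $\delta((k',k),\Rc)=0$, and $\delta((k),\Gamma)=0$ for all non-empty $\Gamma\subseteq\Rc$.

The first equality shows that $\sum_{i=1}^{N-U}f_{n_i}(\{k\},\Uc\cup\Gamma_i)$ is the same for all orderings of $\Rc$. Reordering the first $m$ databases leaves the later terms unchanged. Thus the sum of the first $m$ terms depends only on the set $\Gamma_m$. Call it $\Phi(\Gamma_m)$, with $\Phi(\emptyset)=0$. Then $f_n(\{k\},\Uc\cup\Gamma)=\Phi(\Gamma)-\Phi(\Gamma\setminus\{n\})$ for $n\in\Gamma$, and the second equality becomes
\[
\sum_{n\in\Gamma}\big(\Phi(\Gamma)-\Phi(\Gamma\setminus\{n\})\big)=\sum_{\Sc\subseteq\Uc\cup\Gamma}\alpha_{k,\Sc}.
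\]
This recursion determines $\Phi$ by induction on $|\Gamma|$, and it is solved by $\Phi(\Gamma)=\sum_{\Sc\subseteq\Uc\cup\Gamma}\alpha_{k,\Sc}/|\Sc\setminus\Uc|$. Consequently, for all $n\in\Mc\subseteq[N]$ and every $U$-set $\Uc\subseteq\Mc\setminus\{n\}$,
\begin{equation}\label{eq:rigid}
f_n(\{k\},\Mc)=\sum_{\Sc:\ n\in\Sc\subseteq\Mc}\frac{\alpha_{k,\Sc}}{|\Sc\setminus\Uc|}.
\end{equation}
The left side does not depend on $\Uc$.

\emph{Step 2: $\alpha_{k,\Sc}$ depends only on $k$ and $|\Sc|$.}
We use induction on $\tau=|\Sc|\geq U+1$. The case $\tau=N$ is trivial. For $\tau<N$, apply (\ref{eq:rigid}) with $|\Mc|=\tau+1$. The term $\Sc=\Mc$ does not depend on $\Uc$. By the induction hypothesis, neither does the total of the terms with $|\Sc|<\tau$. The remaining terms add up to
\[
\frac{1}{\tau-U}\sum_{i\in\Mc\setminus\{n\}}\alpha_{k,\Mc\setminus\{i\}}-\frac{1}{(\tau-U)(\tau-U+1)}\sum_{i\in\Uc}\alpha_{k,\Mc\setminus\{i\}} .
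\]
Hence $\sum_{i\in\Uc}\alpha_{k,\Mc\setminus\{i\}}$ is the same for all $U$-subsets $\Uc$ of $\Mc\setminus\{n\}$. Since $1\leq U<\tau$, exchanging one element of $\Uc$ shows that $\alpha_{k,\Mc\setminus\{i\}}$ is the same for all $i\in\Mc\setminus\{n\}$. Since $|\Mc|\geq3$ and $n$ is arbitrary, it is the same for all $i\in\Mc$. Any two $\tau$-sets are linked by a sequence of single exchanges, so the induction is complete. This proves (\ref{eq:man}) for integer $t$.

\emph{Step 3: non-integer $t$.}
Let $\beta_k$ be the total weight of message $k$ on sets of size $\lfloor t\rfloor$. Exchanging $k_1$ and $k_2$ in the equation $\delta(\kv,\Rc)=0$ shows that $\sum_{\Sc}\alpha_{k,\Sc}/|\Sc\setminus\Uc|$ is the same for all $k$. By Step 2, this sum equals $\beta_k\bar g_U(\lfloor t\rfloor)+(1-\beta_k)\bar g_U(\lceil t\rceil)$ with $g(s)=1/s$. By Lemma~\ref{lem:convex}, the $\beta_k$ are all equal. As the mean size is $t$, they equal $\lceil t\rceil-t$.
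\end{IEEEproof}

\begin{corollary}\label{cor:gap}
Let $K\geq2$, $U\geq1$, and let $t\in[U+1,N]$ be an integer. There is a constant $\kappa=\kappa(N,K,t,U)>0$ with the following property. Every scheme in which some message has fewer than $\binom Nt$ non-empty sub-messages has rate at most $C^*-\kappa$, regardless of $L$.
\end{corollary}

\begin{IEEEproof}
Otherwise, a sequence of such schemes would have rates tending to $C^*$, while its placements could not converge to (\ref{eq:man}).
\end{IEEEproof}

In particular, for $U\geq1$ and $U+1\leq t\leq N-2$, neither placement of \cite{wcj} can approach the capacity with any retrieval scheme.

\section{Byzantine and Colluding Databases}

\subsection{Byzantine Databases}
Suppose that up to $B$ of the $N-U$ responding databases replace their answers with arbitrary strings of the same length, and that the user must always decode correctly. As in the full storage case \cite{bu}, an error costs as much as two erasures.

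\begin{corollary}\label{cor:byz}
For $K\geq2$ and $U+2B+1\leq t\leq N$, the capacity with $U$ unresponsive and $B$ Byzantine databases, under privacy from each single database, is
\[
\frac{N-U-2B}{N-U}\cdot\frac{1}{\bar c_{U+2B}(t)} .
\]
If $U+2B\geq1$, every scheme that achieves it has the placement (\ref{eq:man}).
\end{corollary}

\begin{IEEEproof}
Fix $\theta$ and the queries. By the usual minimum distance argument, decoding is always possible if and only if any two libraries with different $W_\theta$ produce different answers at more than $U'=U+2B$ databases. This is exactly robustness to $U'$ unresponsive databases. By (\ref{eq:chain}) for $U'$, the mean of the $D_n$ is at least $L\bar c_{U'}(t)/(N-U')$. By (\ref{eq:ach}), all $D_n$ can be held to this value, in the limit if $t$ is irrational. Since $N-U$ answers are downloaded, the formula follows. The proof of Theorem~\ref{th:unique} used only the optimality of the mean of the $D_n$, so it also applies.
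\end{IEEEproof}

\subsection{Colluding Databases}
We return to $B=0$ and require that the distribution of $Q_{\Tc}$ be independent of $\theta$ whenever $|\Tc|\leq T$. Denote the capacity by $C^*_{K,T}$.

\begin{theorem}\label{th:coll}
Fix $N$, $U\geq0$, $T\geq1$ and $U+T+1\leq t\leq N$, and let $g(s)=s/(s-T)$. Then
\[
\lim_{K\to\infty}C^*_{K,T}=1/\bar g_U(t).
\]
\end{theorem}

\begin{IEEEproof}
\emph{Achievability.} By splitting the messages as before, we may assume that $t$ is an integer. We need a $T$-private nested scheme with $d_s=\ell/(s-T)$. These are the parameters of \cite{staircase}, and we include a short construction. Let $\ell=(t-T)!$, and take spaces $E_{t-U}\supseteq\cdots\supseteq E_t$ with $\dim E_s=\ell/(s-T)$. For $|\Tc|=s$, the tuples $(v_n)\in E_s^{\,s}$ with $\sum_{n\in\Tc}z_n^av_n=0$ for $0\leq a<T$ form a space $\Nc_{\Tc}$ of dimension $\ell$. Over a large field, choose linear maps $\nu_n:E_{t-U}\to F_\theta$ that make (\ref{eq:iso}) bijective for all these $\Tc$. Draw independent, uniformly random linear maps $\rho_{k,a}:E_{t-U}\to F_k$, and send
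\[
\lambda_{n,k}=\sum_{a=0}^{T-1}z_n^a\rho_{k,a}\quad(k\neq\theta),\qquad
\lambda_{n,\theta}=\nu_n+\sum_{a=0}^{T-1}z_n^a\rho_{\theta,a}.
\]
Any $T$ queries are independent and uniform. With $G_{n,s}=(\sum_k\lambda_{n,k})(E_s)$, summing over a tuple in $\Nc_{\Tc}$ cancels every $\rho_{k,a}$, so $F_\theta\subseteq\sum_{n\in\Tc}G_{n,s}$. Theorem~\ref{th:lift} keeps the queries and gives $D/L\leq\bar g_U(t)$ for every $K$.

\emph{Converse.} Consider schemes with $K\to\infty$ and $D/L$ bounded. Let $O_{\Sc}$ consist of all $W_{j,\Sc'}$ with $j\in[K]$ and $\Sc'\neq\Sc$, and define
\[
\epsilon_k=\frac1L\sum_{\Sc}\ \sum_{|\Tc|\leq T}I(A_{\Tc};W_{k,\Sc}\mid Q,O_{\Sc}).
\]
By $T$-privacy, $\epsilon_k$ does not depend on $\theta$. Since the messages are independent, $\sum_kI(A_{\Tc};W_{k,\Sc}\mid Q,O_{\Sc})\leq H(A_{\Tc}\mid Q)\leq D$. Hence
\begin{equation}\label{eq:eps}
\frac1K\sum_{k}\epsilon_k\leq\frac{4^ND}{KL}\longrightarrow0 .
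\end{equation}

Fix $\theta=k$ and $\Rc$, and let $r=N-U$. Take $\Gamma\subseteq\Rc$ with $m=|\Rc\setminus\Gamma|\geq1$. Let $W'$ consist of the $W_{k,\Sc}$ with $|\Sc\cap\Gamma|<T$, and let $W''$ be the rest of $W_k$. We claim that, for $n\in\Rc\setminus\Gamma$,
\begin{equation}\label{eq:leak}
I(A_{\Gamma\cup\{n\}};W'\mid Q,W'')\leq L\epsilon_k .
\end{equation}
To see this, expand the left side by the chain rule over the sub-messages in $W'$. Conditioning the term for $\Sc$ on all of $O_{\Sc}$ cannot decrease it, since $W_{k,\Sc}$ is independent of $(Q,O_{\Sc})$. The answers of databases outside $\Sc$ are then known, and at most $T$ answers remain. This proves (\ref{eq:leak}). Using (\ref{eq:leak}), subadditivity and (\ref{eq:robust}), we get
\begin{align}
\sum_{n\in\Rc\setminus\Gamma}H(A_n\mid A_\Gamma,Q,W_k)
&\geq H(A_{\Rc}\mid A_\Gamma,Q,W'')-mL\epsilon_k\nonumber\\
&\geq H(W')+H(A_{\Rc}\mid A_\Gamma,Q,W_k)-(m+1)L\epsilon_k .\label{eq:han}
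\end{align}

We average over $\Gamma$ with $m$ fixed, in the manner of Han's inequality \cite{han}. Let $\eta_m$ and $\pi_m$ be the averages of $H(A_{\Rc}\mid A_\Gamma,Q,W_k)/L$ and $H(W')/L$, with $\eta_0=0$. The left side of (\ref{eq:han}) averages to $Lm(\eta_m-\eta_{m-1})$, so
\begin{equation}\label{eq:eta}
(m-1)\eta_m-m\,\eta_{m-1}\geq\pi_m-2m\epsilon_k .
\end{equation}
For $m=1$, this says $\pi_1\leq2\epsilon_k$. A set with $|\Sc\cap\Rc|\leq T$ is counted in $\pi_1$ with probability at least $1/r$. Therefore
\begin{equation}\label{eq:small}
\sum_{\Sc:\,|\Sc\cap\Rc|\leq T}\alpha_{k,\Sc}\leq2r\epsilon_k .
\end{equation}
Next, divide (\ref{eq:eta}) by $m(m-1)$ and sum over $2\leq m\leq r$. Since $\eta_1\geq0$ and $D\geq H(A_{\Rc}\mid Q)=L+L\eta_r$,
\begin{equation}\label{eq:tel}
\frac DL\geq1+r\sum_{m=2}^r\frac{\pi_m}{m(m-1)}-2r^2\epsilon_k .
\end{equation}

Consider a set $\Sc$ with $s=|\Sc\cap\Rc|>T$, and put $j=s-T+1\geq2$. Order $\Rc$ uniformly at random, let $\Rc\setminus\Gamma$ be the first $m$ databases, and let $m^*$ be the position of the $j$-th member of $\Sc$. Then $|\Sc\cap\Gamma|<T$ if and only if $m\geq m^*$. Also,
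\[
\EE\frac1{m^*-1}=\sum_m\frac{\binom{m-2}{j-2}\binom{r-m}{s-j}}{(j-1)\binom rs}=\frac{\binom{r-1}{s-1}}{(j-1)\binom rs}=\frac{g(s)}{r}.
\]
The coefficient of $\alpha_{k,\Sc}$ in (\ref{eq:tel}) is therefore $r\,\EE\big[\frac1{m^*-1}-\frac1r\big]=g(s)-1$. The coefficients of the other sets are non-negative.

Finally, average over $k$, and pass to a subsequence along which $D/L$ tends to its lower limit and $\frac1K\sum_k\alpha_{k,\Sc}$ converges to some $\alpha_{\Sc}$ for each $\Sc$. If $|\Sc|\leq U+T$, then $|\Sc\cap\Rc|\leq T$ for some $\Rc$, so (\ref{eq:eps}) and (\ref{eq:small}) give $\alpha_{\Sc}=0$. Averaging (\ref{eq:tel}) over $\Rc$ now yields
\[
\liminf_{K\to\infty}\frac DL\geq\sum_{\Sc}\alpha_{\Sc}\,\bar g_U(|\Sc|)\geq\bar g_U(t),
\]
where the last step uses (\ref{eq:storage}) and Lemma~\ref{lem:convex}.
\end{IEEEproof}

\section{Discussion and Future Work}
Whether SC-PIR needs the coded caching placement to reach its capacity depends on whether a database can fail. If all databases respond, the sub-messages can be treated in isolation, and \cite{wcj} shows that the placement is unnecessary. If even one may be silent, the same answer must be optimal for every possible responding set. Equation (\ref{eq:split}) shows how the coded caching placement allows this, and equation (\ref{eq:rigid}) shows that no other placement does. The many responding sets play a role similar to that of the many users who share one coded transmission in \cite{man}.

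Several questions remain open. First, we have not estimated the gap $\kappa$ in Corollary~\ref{cor:gap}, and it may be small for large $N$. It would be useful to know the best rate attainable with a given number of sub-messages. Second, the number $\binom Nt$ of sub-messages in our scheme is optimal for $U\geq1$, but we have not optimized their length or the field size. Third, Theorem~\ref{th:coll} is a statement about the limit $K\to\infty$, and we have not determined the capacity with colluding databases for finite $K$.

\begin{thebibliography}{99}
\bibitem{chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, pp.~965--981, 1998.
\bibitem{sj} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.
\bibitem{meets} M.~Abdul-Wahid, F.~Almoualem, D.~Kumar, and R.~Tandon, ``Private information retrieval from storage constrained databases -- coded caching meets PIR,'' arXiv:1711.05244, 2017.
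\bibitem{attia} M.~A. Attia, D.~Kumar, and R.~Tandon, ``The capacity of private information retrieval from uncoded storage constrained databases,'' arXiv:1805.04104, 2018.
\bibitem{man} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.
\bibitem{wcj} N.~Woolsey, R.-R. Chen, and M.~Ji, ``A new design of private information retrieval for storage constrained databases,'' arXiv:1901.07490, 2019.
\bibitem{zhu} J.~Zhu, Q.~Yan, X.~Tang, and Y.~Miao, ``Capacity-achieving private information retrieval schemes from uncoded storage constrained servers with low sub-packetization,'' arXiv:2102.08058, 2021.
\bibitem{sjrobust} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, pp.~2361--2370, 2018.
\bibitem{bu} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from Byzantine and colluding databases,'' arXiv:1706.01442, 2017.
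\bibitem{staircase} R.~Bitar and S.~El Rouayheb, ``Staircase-PIR: Universally robust private information retrieval,'' arXiv:1806.08825, 2018.
\bibitem{taj} R.~Tajeddine, O.~W. Gnilke, D.~Karpuk, R.~Freij-Hollanti, and C.~Hollanti, ``Private information retrieval from coded storage systems with colluding, Byzantine, and unresponsive servers,'' arXiv:1806.08006, 2018.
\bibitem{sunzhang} R.~Sun and Y.~Zhang, ``The capacity of private information retrieval from coded storage systems with colluding, robust and Byzantine servers,'' arXiv:2610.37412, 2026.
\bibitem{jgc} I.~Duursma and X.~Li, ``Johnson graph codes,'' arXiv:1912.10388, 2019.
\bibitem{han} T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol.~36, no.~2, pp.~133--156, 1978.
\end{thebibliography}

\end{document}
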